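\documentclass{amsart}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Sine Kernel Limit for the Cuernavaca Bus Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

Buses in Cuernavaca run without a timetable. A driver learns at checkpoints how long ago the previous bus went by, and adjusts his speed accordingly. Krb\'alek and \v{S}eba~\cite{KS} found that the spacings between arrivals, and the variance of the number of arrivals in a short interval, are close to those of the Gaussian Unitary Ensemble (GUE).

Baik, Borodin, Deift and Suidan~\cite{BBDS} explained this with a model of $n$ nonintersecting Poisson processes, each making $N$ jumps. They showed that the arrival times at a stop $x$ form a Jacobi ensemble. Their main result concerns the limit in which $n$ and $x$ grow in proportion to $N$. Near any time in the bulk, the unfolded correlation kernel tends to the sine kernel, and so the gap probabilities, the spacing density and the number variance tend to those of GUE. Their argument uses Karlin--McGregor formulas, an equilibrium measure, and the asymptotics of Jacobi polynomials whose degree and two parameters all grow. The last step is the hard one. It is not carried out in~\cite{BBDS}, where the reader is referred to Nagao and Wadati~\cite{NW}.

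The purpose of this paper is to prove that result in full with no asymptotics of polynomials, no equilibrium measure and no complex analysis. The idea is the following. The Jacobi differential equation shows that the unfolded kernel is close to \emph{some} multiple $\kappa>0$ of the sine kernel. Both kernels are projections, so $\kappa^2$ must be close to $\kappa$, and hence $\kappa\to1$. To justify this one needs a bound on the tails of the kernel, and a single differentiation supplies it.

Section~\ref{S2} recalls the model and derives the Jacobi ensemble. Section~\ref{S3} proves the limit, and the complete statement is Theorem~\ref{main} at the end of that section. Section~\ref{S4}, which is not needed for Theorem~\ref{main}, proves the companion statement of~\cite{BBDS} on the bus locations at a fixed time. The exact formulas of~\cite{BBDS} for several times and for a circular route are separate results, which we do not treat.

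The closest earlier proof is that of Collins~\cite[Theorems 4.4 and 4.5]{Collins}. He too obtains the shape of the kernel by freezing the coefficients of the differential equation. He obtains the multiple $\kappa$, however, from the Chen--Ismail asymptotics of Jacobi polynomials~\cite{CI}, their uniformity in the parameters, and Stirling's formula. All of this is replaced here by Lemma~\ref{bound} and equation~\eqref{kappa}. (His method also gives a rate of convergence, which is claimed neither in~\cite{BBDS} nor here.) Fleming, Forrester and Nordenstam~\cite{FFN} also rely on~\cite{CI}, while Borga, Boutillier, F\'eray and M\'eliot~\cite{BBFM} treat more general models by steepest descent for a double contour integral. Bornemann~\cite{Bornemann} avoids asymptotics by using the spectral method of Borodin and Olshanski~\cite{BO}. As he points out, this gives strong operator convergence, but neither pointwise convergence of the kernel nor convergence of the gap probabilities.

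Several of our other ingredients are also known. The interlacing description in Section~\ref{S2} appears in~\cite{FFN} and in Marchal~\cite{Marchal}, and the integration used there is classical; see Baryshnikov~\cite{Baryshnikov}. Describing a kernel by a traceless $2\times2$ system follows Tracy and Widom~\cite{TW}, and Lemma~\ref{bound} is a form of the familiar energy estimate for a slowly varying oscillator. The reproducing identity is a basic tool in the general, and much longer, universality proofs of Pastur and Shcherbina~\cite{PS} and Levin and Lubinsky~\cite{LL}. What appears to be new is the use of this estimate and this identity together to determine $\kappa$.

Finally, we note two points of normalization. The density $\psi$ printed in the arXiv version of~\cite{BBDS} has total mass $\lim n/N$ rather than $1$, so the unfolding factor written there as $n\psi$ should be read as $N\psi$. Also, the spacing density is \emph{minus} the mixed derivative of the gap probability, divided by the unfolded one-point function.

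\section{Basic Model}\label{S2}

Let $n<N$. Bus $i$, $1\le i\le n$, starts from the site $1-i\in\mathbb Z$ at time $0$. The buses move as independent rate one Poisson processes, conditioned on never meeting in $[0,T]$ and on bus $i$ being at $N+1-i$ at time $T$. Under the terminal condition alone, the jump times of each bus are $N$ independent uniform points of $(0,T)$, put in increasing order. Thus $T$ only fixes the unit of time, and we take $T=1$.

Fix a stop $x\in\{1,\dots,N-n+1\}$, and write
\[
\alpha=x-1,\qquad \beta=N-n+1-x,\qquad w(t)=t^\alpha(1-t)^\beta,\qquad
\Delta(t_1,\dots,t_k)=\prod_{i<j}(t_j-t_i).
\]

\begin{lemma}\label{jacobi}
The arrival times $0<t_1<\dots<t_n<1$ at $x$ have density proportional to $\Delta(t)^2\prod_i w(t_i)$.
\end{lemma}

\begin{proof}
Let $t_i^z$ be the time at which bus $i$ arrives at $z$, for $2-i\le z\le N+1-i$. We call $t^z=(t_i^z)_i$ row $z$. The buses never meet exactly when each bus leaves every site before the next one enters it. So the array is uniformly distributed on the part of the unit cube where
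\begin{equation}\label{interlace}
t_{i-1}^{z+1}<t_i^z<t_i^{z+1},
\end{equation}
each inequality being imposed when both of its sides are defined. Only adjacent rows are linked. Hence the density of row $x$ is proportional to the volume available to the rows $z<x$, times the volume available to the rows $z>x$.

Let $0\le s_0<\dots<s_k$ and $\ell\ge0$. Integrating $\Delta(u)\prod_i u_i^\ell=\det(u_i^{\ell+j-1})_{i,j=1}^k$ one row at a time, and then adding to each row all the preceding ones, we get
\[
\int_{s_{i-1}<u_i<s_i}\Delta(u)\prod_{i=1}^k u_i^\ell\,du\ \propto\
\det\bigl(s_i^{\ell+j}-s_0^{\ell+j}\bigr)_{i,j=1}^k=
\begin{cases}
\Delta(s_0,\dots,s_k)&\text{if }\ell=0,\\
\Delta(s_1,\dots,s_k)\prod_{i=1}^k s_i^{\ell+1}&\text{if }s_0=0.
\end{cases}
\]
The rows $z=2-n,\dots,1$ have $1,\dots,n$ entries. By the first case, integrating out the rows $z<1$ in turn leaves a constant times $\Delta(t^1)$. The rows $z=1,\dots,x$ have $n$ entries each, and the lower limit for $t_1^z$ is $0$. By the second case, the first volume is therefore proportional to $\Delta(t^x)\prod_i(t_i^x)^{\alpha}$.

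The reversal $(i,z,t)\mapsto(n+1-i,\,N-n+2-z,\,1-t)$ preserves the index set and the conditions \eqref{interlace}. So the second volume is proportional to $\Delta(t^x)\prod_i(1-t_i^x)^\beta$.
\end{proof}

Let $p_0,p_1,\dots$ be the orthonormal polynomials for $w$ on $(0,1)$, let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(0,1)$, and put
\[
\phi_j=\sqrt w\,p_j,\qquad K(s,t)=\sum_{j=0}^{n-1}\phi_j(s)\phi_j(t).
\]
Orthonormality gives the reproducing identity
\begin{equation}\label{repro}
\int_0^1K(s,t)^2\,dt=K(s,s)>0,\qquad 0<s<1.
\end{equation}
We shall quote three textbook identities, all exact for finite $n$. First, points with the density of Lemma~\ref{jacobi} have correlation functions $\det(K(t_i,t_j))_{i,j=1}^k$; see~\cite{Mehta}. The other two are the Christoffel--Darboux formula and the Jacobi differential equation~\cite[Theorems 3.2.2 and 4.2.1]{Szego}:
\begin{gather}
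K(s,t)=a_n\,\frac{\phi_n(s)\phi_{n-1}(t)-\phi_{n-1}(s)\phi_n(t)}{s-t},\qquad
a_n=\langle t\phi_n,\phi_{n-1}\rangle,\label{CD}\\
(\sigma w\,p_n')'=-n(n+\alpha+\beta+1)\,w\,p_n,\qquad \sigma(t)=t(1-t).\label{ODEp}
\end{gather}

\section{The Double Scaling Limit}\label{S3}

Let $N\to\infty$ with $n/N\to\nu>0$ and $(x-1)/N\to\eta$. This includes the regime $\nu,\eta>0$, $\nu+\eta<1$ of~\cite{BBDS}. Put
\begin{equation}\label{Q}
Q(t)=(1+\nu)^2\,t(1-t)-\eta^2(1-t)-(1-\nu-\eta)^2\,t,\qquad
\rho(t)=\frac{\sqrt{Q(t)}}{2\pi\,t(1-t)}.
\end{equation}
The \emph{bulk} is the interval $(t_-,t_+)\subset(0,1)$ on which $Q>0$. To compare with~\cite{BBDS}, set $y=2t-1$, $a=2t_--1$ and $b=2t_+-1$. In the regime considered there, evaluating $Q=(1+\nu)^2(t-t_-)(t_+-t)$ at $0$ and $1$ gives
\[
\frac{\eta}{\sqrt{(1+a)(1+b)}}=\frac{1-\nu-\eta}{\sqrt{(1-a)(1-b)}}=\frac{1+\nu}2 .
\]
These are the endpoint relations of~\cite{BBDS}, and $\rho(t)\,dt=\psi(y)\,dy$.

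Fix $\tau$ in the bulk, and unfold time by $t(u)=\tau+u/(N\rho(\tau))$. In the variable $u$ the arrivals have correlation kernel
\[
\mathcal K_N(u,v)=\frac{K(t(u),t(v))}{N\rho(\tau)} .
\]
We must show that $\mathcal K_N(u,v)\to S(u-v)$, where $S(u)=\sin(\pi u)/(\pi u)$. We do so by (a) expressing $K$ through a first order system, (b) bounding the solution of that system, and (c) applying \eqref{repro}.

\medskip
(a) For $f,g\in\mathbb R^2$ write $f\wedge g=f_1g_2-f_2g_1$. Put
\[
\lambda=n+\frac{\alpha+\beta}2=\frac{N+n}2,\qquad M=2\lambda+1,\qquad
V(t)=\frac{\alpha^2(1-t)+\beta^2t}4,
\]
and define
\[
\phi=\phi_n,\qquad g=\frac{\sigma\phi'+\lambda t\phi}{M},\qquad
F=\begin{pmatrix}\phi\\ g\end{pmatrix}.
\]

\begin{lemma}\label{system}
We have $\int_0^1|F|^2\,dt\le3$, and
\[
K(s,t)=\frac{F(s)\wedge F(t)}{s-t},\qquad F'=NA_NF,\qquad
A_N=\frac1{N\sigma}\begin{pmatrix}-\lambda t&M\\ (V-\lambda^2t)/M&\lambda t\end{pmatrix}.
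\]
\end{lemma}

\begin{proof}
The functions $e_j=\sqrt w\,t^j$ satisfy $\sigma e_j'=(j+\frac\alpha2)e_j-(j+\lambda-n)e_{j+1}$. So the terms in $e_{n+1}$ cancel in $g$, and $g$ lies in the span of $e_0,\dots,e_n$. Since $\sigma w$ vanishes at $0$ and $1$, we may integrate by parts to get, for $j<n$,
\[
M\langle g,e_j\rangle=\langle\phi,\ \lambda te_j-(\sigma e_j)'\rangle
=(j+2+2\lambda-n)\langle\phi,e_{j+1}\rangle=M\langle t\phi,e_j\rangle .
\]
In the last step both sides vanish unless $j=n-1$, and then the factor is $M$. Hence $g=a_n\phi_{n-1}+b_n\phi_n$ for some $b_n$, and \eqref{CD} becomes the stated formula for $K$. We have $|a_n|\le1$ by Cauchy--Schwarz. Also $Mb_n=M\langle g,\phi\rangle=\int_0^1((\lambda+1)t-\frac12)\phi^2\,dt$, so $|b_n|\le1$. This gives the bound on $F$.

The first row of the system is the definition of $g$. On substituting $p_n=\phi/\sqrt w$, equation \eqref{ODEp} reads $\sigma(\sigma\phi')'=(V-\lambda(\lambda+1)\sigma)\phi$. Therefore
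\[
M\sigma g'=(V-\lambda^2\sigma)\phi+\lambda t\,(Mg-\lambda t\phi)=(V-\lambda^2t)\phi+M\lambda t\,g,
\]
which is the second row.
\end{proof}

Choose $J=[\tau-\delta,\tau+\delta]$ inside the bulk. The matrix $\sigma A_N$ is affine in $t$, and its coefficients converge. So $A_N$ converges in $C^1(J)$ to a real matrix function $A$. Since $\det A_N=(\lambda^2\sigma-V)/(N\sigma)^2$, we have
\begin{equation}\label{trdet}
\operatorname{tr}A_N=\operatorname{tr}A=0,\qquad \det A=\frac{Q}{4\sigma^2}=\pi^2\rho^2>0\quad\text{on }J.
\end{equation}
The entries of $A_N$ will not be needed again. From now on $N$ is large, and $C$ denotes constants that do not depend on $N$.

\medskip
(b) Let $\rho_N(t)=K(t,t)/N>0$. By Lemma~\ref{system}, $K(t,t)=F'\wedge F$, and so $\rho_N=A_NF\wedge F$.

\begin{lemma}\label{bound}
For $t\in J$ we have $\bigl|\log\bigl(\rho_N(t)/\rho_N(\tau)\bigr)\bigr|\le C|t-\tau|$ and $|F(t)|^2\le C\rho_N(\tau)$.
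\end{lemma}

\begin{proof}
By \eqref{trdet}, $A(t)$ has no real eigenvector. So $|A(t)f\wedge f|$ has a positive minimum on the compact set $t\in J$, $|f|=1$. As $A_N\to A$ uniformly, it follows that $|F|^2\le C\rho_N$ on $J$. The square of a traceless $2\times2$ matrix is scalar, so the terms of order $N$ in the derivative of $\rho_N$ vanish:
\[
\rho_N'=A_N'F\wedge F+N\,A_N^2F\wedge F+N\,A_NF\wedge A_NF=A_N'F\wedge F .
\]
Thus $|\rho_N'|\le C|F|^2\le C\rho_N$, which gives the first claim. Then $|F(t)|^2\le C\rho_N(t)\le C\rho_N(\tau)$.
\end{proof}

\medskip
(c) We can now pass to the limit.

\begin{lemma}\label{sine}
$\mathcal K_N(u,v)\to S(u-v)$, uniformly for $u,v$ in bounded sets.
\end{lemma}

\begin{proof}
Let $\kappa=\mathcal K_N(0,0)=\rho_N(\tau)/\rho(\tau)$. So far we know only that this number is positive. On the interval $I_N=\{u:t(u)\in J\}$, which grows to fill $\mathbb R$, put
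\[
f(u)=\frac{F(t(u))}{\sqrt\kappa},\qquad
R_N(u,v)=\frac{\mathcal K_N(u,v)}{\kappa}=\frac{f(u)\wedge f(v)}{u-v}.
\]
Lemma~\ref{bound} gives $|f|\le C$ on $I_N$. Since $f'(u)=A_N(t(u))f(u)/\rho(\tau)$, also $|f'|\le C$. Hence
\begin{equation}\label{tail}
|R_N(0,v)|\le\frac{C}{1+|v|},\qquad v\in I_N.
\end{equation}

Let $B=A(\tau)/\rho(\tau)$. By \eqref{trdet}, $B^2=-\pi^2I$, so $e^{sB}=\cos(\pi s)I+\pi^{-1}\sin(\pi s)B$. Uniformly on bounded sets we have $f'=Bf+o(1)$, and variation of constants gives
\[
f(u)=e^{(u-v)B}f(v)+(u-v)\,o(1).
\]
Moreover $f'(v)\wedge f(v)=\rho_N(t(v))/\rho_N(\tau)\to1$ by Lemma~\ref{bound}, so that $Bf(v)\wedge f(v)\to1$. Therefore
\begin{equation}\label{shape}
R_N(u,v)=S(u-v)\;Bf(v)\wedge f(v)+o(1)\longrightarrow S(u-v)
\end{equation}
uniformly on bounded sets, the diagonal being included by continuity.

It remains to show that $\kappa\to1$. Take $s=\tau$ in \eqref{repro}, divide by $N\rho(\tau)$, and split the integral:
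\begin{equation}\label{kappa}
\kappa=\kappa^2\int_{I_N}R_N(0,v)^2\,dv+\frac1{N\rho(\tau)}\int_{(0,1)\setminus J}K(\tau,t)^2\,dt .
\end{equation}
By \eqref{tail}, \eqref{shape} and dominated convergence, the first integral tends to $\int_{\mathbb R}S^2=1$. By Lemmas~\ref{system} and~\ref{bound}, the second is at most $3\delta^{-2}|F(\tau)|^2\le C\kappa$. Dividing by $\kappa$, we get $1=\kappa\,(1+o(1))+O(1/N)$.
\end{proof}

The statistics of the arrivals now follow in the usual way. Let $E(s)=\det(I-\mathcal K_\infty)_{L^2(0,s)}$, where $\mathcal K_\infty(u,v)=S(u-v)$.

\begin{theorem}\label{main}
Let $n<N$ and $1\le x\le N-n+1$, and let $N\to\infty$ with $n/N\to\nu>0$ and $(x-1)/N\to\eta$. Let $\tau\in(0,1)$ satisfy $Q(\tau)>0$, and unfold the arrival times at $x$ by $u=N\rho(\tau)(t/T-\tau)$, with $Q$ and $\rho$ as in \eqref{Q}. Then the following limits hold, uniformly on bounded sets.
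\begin{enumerate}
\item The correlation kernel $\mathcal K_N(u,v)$ tends to $S(u-v)$, and for each $k$ the $k$-point correlation function tends to $\det(S(u_i-u_j))_{i,j=1}^k$.
\item The probability $E_N(u,v)$ that no bus arrives in $(u,v)$ tends to $E(v-u)$.
\item Given an arrival at $u$, the conditional density of the next arrival at $v>u$ tends to the Gaudin density $-\partial_u\partial_vE(v-u)=E''(v-u)$.
\item The variance of the number of arrivals in $(0,s)$ tends to the GUE number variance
\[
H(s)=s-\int_0^s\!\!\int_0^sS(u-v)^2\,du\,dv .
\]
\end{enumerate}
Moreover $H(s)=\pi^{-2}(\log(2\pi s)+\gamma+1)+o(1)$ as $s\to\infty$, where $\gamma$ is Euler's constant.
\end{theorem}

\begin{proof}
By Lemma~\ref{jacobi} the correlation functions are $r_k=\det(\mathcal K_N(u_i,u_j))_{i,j=1}^k$, so (1) is Lemma~\ref{sine}. These matrices are positive semidefinite, so Hadamard's inequality gives $0\le r_k\le\prod_i\mathcal K_N(u_i,u_i)\le C^k$ on any bounded interval. By inclusion--exclusion, the gap probability and the intensity of pairs of consecutive arrivals at $u<v$ are
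\[
E_N(u,v)=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{(u,v)^k}r_k(z)\,dz,\qquad
-\partial_u\partial_vE_N(u,v)=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{(u,v)^k}r_{k+2}(u,v,z)\,dz .
\]
The bound on $r_k$ justifies the termwise differentiation, also for the sine kernel, and lets us take the limit termwise in both series. This gives (2), and after division by $r_1(u)\to1$ it gives (3). The variance in (4) equals $\int_0^s\mathcal K_N(u,u)\,du-\int_0^s\int_0^s\mathcal K_N(u,v)^2\,du\,dv$, so (4) follows from (1). Finally,
\[
H(s)=2s\int_s^\infty S(u)^2\,du+2\int_0^suS(u)^2\,du
=\frac1{\pi^2}+O\Bigl(\frac1s\Bigr)+\frac1{\pi^2}\int_0^{2\pi s}\frac{1-\cos y}{y}\,dy,
\]
and the last integral is $\log(2\pi s)+\gamma+o(1)$.
\end{proof}

\section{The Bus Locations at a Fixed Time}\label{S4}

It is also stated in~\cite{BBDS}, with reference to Johansson~\cite{Johansson}, that the locations of the buses at a fixed time have sine kernel statistics in the limit. On a lattice, strong operator convergence implies convergence of the kernel. So the argument sketched by Borodin and Olshanski~\cite[\S5]{BO} suffices, and we write it out for completeness.

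\begin{theorem}
Observe the buses at time $pT$. Let $N\to\infty$ with $n/N\to\nu>0$ and $p\to\tau\in(0,1)$, and let $x$ be a site with $x/N\to\eta\in(-\nu,1)$. Put
\[
c=\tau(1-\nu-\eta)+(1-\tau)\eta,\qquad d=\sqrt{\tau(1-\tau)(\nu+\eta)(1-\eta)},
\]
so that $4d^2-c^2=Q(\tau)$. Assume that $Q(\tau)>0$, and let $\theta_0=\arccos(c/(2d))$. Then for fixed distinct integers $j_1,\dots,j_k$, the probability that $x+j_1,\dots,x+j_k$ are all occupied tends to
\[
\det\left(\frac{\sin\theta_0(j_i-j_l)}{\pi(j_i-j_l)}\right)_{i,l=1}^k,
\]
where the diagonal entries are $\theta_0/\pi$.
\end{theorem}

\begin{proof}
Let $m=N+n-1$, and let $y_i\in\{0,\dots,m\}$ be the location of bus $i$ plus $n-1$. Then bus $i$ has made $\mu_i=y_i-n+i$ jumps. By \eqref{interlace}, the times of these jumps fill the Young diagram $\mu$ with numbers in $(0,p)$ that increase along rows and columns. Such fillings have volume $p^{|\mu|}f^\mu/|\mu|!$, where $f^\mu$ is the number of standard tableaux of shape $\mu$. Frobenius' formula states that $f^\mu/|\mu|!=|\Delta(y)|/\prod_iy_i!$; see, for example,~\cite[(4.5)]{BO}. The reversal used in Lemma~\ref{jacobi} gives the volume for the later jumps, with $m-y_i$ and $1-p$ in place of $y_i$ and $p$. The law of $y$ is therefore proportional to
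\[
\Delta(y)^2\prod_iW(y_i),\qquad W(y)=\binom myp^y(1-p)^{m-y}.
\]
As in Section~\ref{S2}, its correlation kernel is the orthogonal projection onto the span of $\sqrt W\,y^j$, $j<n$.

The operator
\[
(Gh)(y)=p(m-y)\bigl(h(y)-h(y+1)\bigr)+(1-p)\,y\,\bigl(h(y)-h(y-1)\bigr)
\]
is symmetric for the weight $W$, and sends $y^j$ to $jy^j$ plus terms of lower degree. So the orthogonal polynomial of degree $j\le m$ is an eigenfunction with eigenvalue $j$. Hence the kernel is $\mathbf 1_{(-\infty,0)}(D_N)$, where $D_N=N^{-1}W^{1/2}(G-n)W^{-1/2}$. This matrix is symmetric and tridiagonal, with
\[
D_N(y,y)=\frac{p(m-y)+(1-p)y-n}N,\qquad
D_N(y,y+1)=-\frac{\sqrt{p(1-p)(y+1)(m-y)}}N .
\]

Move the origin to $y=x+n-1$, and extend $D_N$ by zero to $\ell^2(\mathbb Z)$. The $D_N$ are uniformly bounded, and converge entrywise to the convolution operator $D$ with symbol $c-2d\cos\theta$. For a finitely supported $h$, all the moments $\langle D_N^jh,h\rangle$ converge, so the spectral measures of $h$ converge weakly. The limit has no atoms, because $d>0$, so the masses of $(-\infty,0)$ converge too. By polarization, $\mathbf 1_{(-\infty,0)}(D_N)$ converges entrywise to $\mathbf 1_{(-\infty,0)}(D)$. The $(j,l)$ entry of the latter is $\frac1{2\pi}\int_{-\theta_0}^{\theta_0}e^{i(j-l)\theta}\,d\theta$, which is the stated kernel.
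\end{proof}

\end{document}
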